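# Every Weight Counts: Unpredictability of Random Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to predict a randomly initialized deep network. For a threshold network of width $m$ and depth $L$ with Gaussian weights, we prove that the output on a new input remains almost a fair coin until the number of examples reaches a constant fraction of $m^2L$, the number of weights. This holds for arbitrary separated inputs, and for all shapes from logarithmic depth to logarithmic width. It holds even if the learner sees every hidden activation on every example, in which case it is tight up to a constant factor. As applications, we show that a random network cannot be compressed by more than a logarithmic factor, even to 51% accuracy, and that its outputs are almost $k$-wise independent for $k$ within a logarithmic factor of the number of weights.

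## 1 Introduction

Counting weights is the oldest way to estimate how much data a neural network needs. For threshold networks with $P$ weights, $O(P\log P)$ examples suffice (Baum and Haussler, 1989), and for some architectures this many are necessary (Maass, 1994). Such lower bounds use specially constructed targets and inputs. They leave open whether a *typical* deep network is as complex as its weight count suggests. A long composition of random layers could well compute a function with a much shorter description.

This is a basic question about the teacher–student model, where rigorous results for deep teachers stop at sample sizes proportional to the *width*. Once there are more examples than neurons in a layer, the Gram matrix of their representations is singular, and the infinite-width kernel no longer approximates it.

We answer the question for threshold networks. We show that after $n\ge m$ examples, each neuron is still undetermined on a new input with probability of order $m/n$. There are $mL$ neurons, and the later layers amplify a single undetermined neuron into a completely undetermined output. Prediction therefore cannot begin before $n$ is of order $m^2L$.

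### 1.1 Our contributions

Let $P=m^2L$.

1. **Unpredictability up to the number of weights.** Given the labels and all hidden activations of $n$ separated inputs, the advantage in predicting another label is $O(e^{-cP/n})$, plus terms exponentially small in the width and the depth (Theorem 1).

2. **Sample complexity of random networks.** Under any input distribution that rarely produces nearly parallel pairs, reaching error $0.49$ takes $\Omega(P)$ examples. This is optimal up to a constant when hidden activations are observed, and up to one logarithm when only labels are observed (Theorem 4).

3. **Incompressibility.** With probability $0.99$, no member of a given class of VC dimension $cP$ agrees with the network on 51% of the inputs. Every circuit that does so has size $\Omega(P/\log P)$. For a given width, approximate circuit complexity thus grows almost linearly with depth, up to exponentially large depths (Theorem 5).

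4. **Limited independence at nearly optimal size.** Networks with $O(k\log(k/\alpha))$ weights are $k$-wise independent up to error $\alpha$. Here $k$ may be exponential in the width (Theorem 6).

### 1.2 Related work

The closest work is that of Das et al. (2020), who study the same networks. They prove that the correlation between two outputs decays exponentially with depth, and deduce statistical query lower bounds. Agarwal, Awasthi and Kale (2021) extend this to general normalized activations. They also show that depth drives the condition number of the infinite-width kernel matrix to one. Our Lemmas 7 and 8 are versions of this two-point decay, and Lemma 9 uses the entrywise power series technique of the latter paper. Two-point estimates alone give sample bounds that are only logarithmic in the query bounds. Dunbar and Aaronson (2025) obtain near-independence on a fixed set of inputs by expanding in the inverse width. To our knowledge, no earlier independence result allows more inputs than the width.

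For random deep teachers, Cui, Krzakala and Zdeborová (2023) predicted the Bayes error when the sample size, dimension and width are proportional. Camilli et al. (2025) proved the underlying reduction to a linear model, for smooth activations, Gaussian inputs and fixed depth. Barbier et al. (2025) treat sample sizes comparable to the number of weights by non-rigorous methods. Jeon and Van Roy (2022) give upper bounds. We do not compute an exact learning curve, but we determine its scale for arbitrary separated inputs and growing depth.

Vershynin (2020) and Rajput et al. (2021) *construct* threshold networks that memorize $k$ separated points with $k\,\mathrm{polylog}\,k$ weights. Our results concern typical weights. Limited independence and incompressibility are known for random reversible circuits (Gowers, 1996; Gretta, He and Pelecanos, 2025; Chen et al., 2024). Those proofs analyze random walks on a group, a structure that threshold layers lack.

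Our proof views the lower half of the network as a source of entropy and the upper half as a pairwise independent hash function. This viewpoint comes from extraction from block sources (see Chung, Mitzenmacher and Vadhan, 2013).

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed. For unit vectors let $\angle(x,x')=\arccos|x\cdot x'|$.

For a unit vector $x\in\mathbb R^d$, the network is
$$
h_0(x)=x,\qquad h_\ell(x)=\tfrac1{\sqrt m}\operatorname{sgn}\big(W_\ell h_{\ell-1}(x)\big),\qquad f(x)=\operatorname{sgn}\big(v\cdot h_L(x)\big). \tag{1}
$$
The entries of $W_1\in\mathbb R^{m\times d}$, of $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and of $v\in\mathbb R^m$ are independent standard Gaussians. If $L\ge2$ and $d\le mL$, the number of weights is between $P/2$ and $2P$. The *transcript* of $x$ is $(h_1(x),\dots,h_L(x),f(x))$.

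We consider a test input $x_0$ and examples $x_1,\dots,x_n$, with $n\ge1$. Since $f(-x)=-f(x)$ almost surely, inputs must be separated from each other's negatives too.

**Assumption 1.** For some $\theta\in(0,1]$, we have $\angle(x_i,x_j)\ge\theta$ whenever $i\ne j$.

**Assumption 2.** For a sufficiently large universal constant $C_0$, we have $L\ge C_0\log m$ and $m\ge C_0\theta^{-1}\log(2nL)$.

For unit vectors $z,z'$ and a standard Gaussian vector $w$,
$$
\mathbb E[\operatorname{sgn}(w\cdot z)\operatorname{sgn}(w\cdot z')]=\hat\sigma(z\cdot z'),\qquad \hat\sigma(\rho):=\tfrac2\pi\arcsin\rho .
$$
The function $\hat\sigma$ is odd and has non-negative Taylor coefficients. It satisfies $\hat\sigma(\rho)\le\frac23\rho$ on $[0,\frac12]$, and $\hat\sigma'\le\frac34$ on $[-\frac12,\frac12]$.

## 3 Main results on unpredictability

### 3.1 Predicting a new output

**Theorem 1.** Under Assumptions 1 and 2,
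$$
\mathbb E\,\Big|\,\mathbb E\big[f(x_0)\mid\text{transcripts of }x_1,\dots,x_n\big]\Big|\ \le\ \varepsilon(n):=C\big(e^{-cP/n}+e^{-cL}+e^{-c\theta m}\big).
$$

Equivalently, no rule based on the transcripts guesses $f(x_0)$ with probability above $\frac12(1+\varepsilon(n))$. The last two terms reflect effects already present for $n=1$. A layer shrinks a small correlation only by the factor $2/\pi$, and inputs at angle $\theta$ collide in the first layer with probability $(1-\theta/\pi)^m$.

The proof is in Appendix C. It rests on the next two results.

### 3.2 Conditioning at finite width

When $n>m$, the full Gram matrix of a layer is singular. However, depth makes almost all of its principal submatrices of size $cm$ well conditioned. Define
$$
\ell_1=1+\lceil8\log m\rceil,\qquad \ell_2=\ell_1+2\lceil\log_2m\rceil,\qquad \beta(\theta)=35e^{-\theta m/1000}+2Le^{-m/1000},
$$
and let $G_\ell(T)$ be the Gram matrix of $(h_\ell(x_i))_{i\in T}$.

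**Theorem 2.** There is a universal $c_1>0$ such that the following holds under Assumption 1. There is an event $\mathcal S$ with $\Pr[\mathcal S^c]\le n^2\beta(\theta)$ such that, for all $\ell_2\le\ell\le L$ and all $T\subseteq\{0,\dots,n\}$ with $|T|\le c_1m$,
$$
\Pr\big[\mathcal S\text{ and }\|G_\ell(T)-I\|>\tfrac12\big]\le2Le^{-c_1m}.
$$

The proof is in Appendix A.

### 3.3 Uncertainty of a single neuron

For uniformly random inputs, a halfspace in $\mathbb R^m$ cannot be learned from $n\geq m$ examples with error below order $m/n$ (Long, 1995). We need this rate at one specified test point, with examples that are hidden representations and are far from independent. The next theorem gives a deterministic sufficient condition.

**Theorem 3.** Let $z_0,\dots,z_n\in\mathbb R^m$ be unit vectors, let $\eta\in(0,1]$, and let $s\ge8n\eta$ be an integer. Call $T\subseteq[n]$ *bad* if $|T|\le s$ and the Gram matrix $G$ of $(z_i)_{i\in T\cup\{0\}}$ has $\|G-I\|>\frac12$. Suppose that
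$$
Z:=\sum_{T\text{ bad}}(2\eta)^{|T|-1}\le\frac1{4n}. \tag{2}
$$
Then, for a standard Gaussian vector $w$,
$$
\mathbb E\operatorname{Var}\big(\operatorname{sgn}(w\cdot z_0)\,\big|\,\operatorname{sgn}(w\cdot z_1),\dots,\operatorname{sgn}(w\cdot z_n)\big)\ge\frac\eta{20000}.
$$

The proof is in Appendix B. Condition (2) tolerates some bad sets. Excluding all of them by a union bound would cost a factor $\log n$ in the exponent $P/n$ of Theorem 1.

## 4 Implications for learning

Let $\mu$ be a distribution on the unit sphere, and let $\Delta=\Pr[\angle(x,x')<\theta]$ for independent $x,x'\sim\mu$. The *error* of a learner is its probability of mislabeling a fresh input, over the network, the sample and that input. Proofs for this section and the next two are in Appendix D.

**Theorem 4.** Under Assumption 2, every learner that receives $n$ independent inputs from $\mu$ together with their transcripts has error at least
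$$
\tfrac12\big(1-\varepsilon(n)-n^2\Delta\big).
$$
Conversely, if $d\le mL$, then error $2P/n$ is achievable from transcripts, and error $CP\log(mL)/n$ is achievable from labels alone.

By the *standard setting* we mean that $\mu$ is uniform on the sphere or on $\{\pm d^{-1/2}\}^d$, that $m\ge2$ and $d\le mL$, and that $m,L,d\ge C\log P$. We may then take $\theta=1$ and $\Delta\le2e^{-d/7}$, and Assumption 2 holds for all $n\le P$.

In this setting, $cP$ transcripts leave the error above $0.49$, while $200P$ transcripts bring it to $0.01$. From labels alone, the sample complexity is between $cP$ and $CP\log P$.

## 5 Incompressibility of Random Deep Networks

Theorem 1 also limits approximations that are chosen with full knowledge of the weights.

**Theorem 5.** Let $\mathcal H$ be a fixed class of $\pm1$-valued functions with VC dimension $K\ge1$, subject to the usual measurability conditions. Under Assumption 2,
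$$
\mathbb E\sup_{\hat f\in\mathcal H}\big|\mathbb E_{x\sim\mu}[f(x)\hat f(x)]\big|\le C\sqrt{K/n}+\varepsilon(n)+n^2\Delta .
$$

In the standard setting, take $n$ to be a small multiple of $P$ and apply Markov's inequality. If $K\le cP$, then with probability $0.99$ no member of $\mathcal H$ agrees with $f$ on 51% of the inputs.

Threshold circuits with $S$ wires, of any topology and with arbitrary real weights, have VC dimension $O(S\log(S+d))$. Indeed, there are $(S+d)^{O(S)}$ topologies, and each produces at most $(k+1)^{O(S)}$ labelings of $k$ points. The same bound holds for Boolean circuits with $S$ gates of fan-in two. In both models, 51% agreement therefore requires $S\ge cP/\log P$. This applies to any pruned or distilled threshold network.

## 6 Limited Independence Beyond the Width

**Theorem 6.** Let $k\ge2$ and $\alpha\in(0,\frac12]$, and let $x_1,\dots,x_k$ satisfy Assumption 1. Suppose that
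$$
m^2L\ge Ck\log(k/\alpha),\qquad L\ge C\log(mk/\alpha),\qquad m\ge C\theta^{-1}\log(kL/\alpha).
$$
Then $(f(x_1),\dots,f(x_k))$ is within total variation distance $\alpha$ of the uniform distribution on $\{\pm1\}^k$.

For constant $\theta$ and $\alpha$, one may take width $O(\sqrt k)$ and depth $O(\log k)$, or width $O(\log k)$ and depth $O(k/\log k)$. The theorem applies to all $k$-tuples of the Boolean cube: fixing one coordinate to be positive gives $\theta=2/\sqrt d$ for $d\ge4$.

The size is optimal up to logarithmic factors. By Sauer's lemma, applied to each neuron, a network with $N$ weights produces at most $(k+1)^N$ labelings. Distance at most $\frac12$ from uniform therefore forces $N\ge(k-1)/\log_2(k+1)$.

## 7 Conclusions and Future Directions

We have shown that the number of weights determines the sample complexity, the approximate circuit size and the degree of independence of a random deep threshold network, up to logarithmic factors. With transcripts, it determines the sample complexity up to a constant.

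Three questions remain open. The first is whether learning from labels alone requires $P\log(mL)$ examples. The second is whether Theorem 6 holds for adaptively chosen inputs. The third concerns continuous activations such as tanh. There $m$ generic transcripts determine a hidden layer exactly, so our argument does not apply.

## A Correlation and Conditioning Analysis

### A.1 Two inputs

In this subsection $x,x'$ are unit vectors of any dimension with $\angle(x,x')\ge\theta$, where $\theta\in(0,1]$. We write $\rho_\ell=h_\ell(x)\cdot h_\ell(x')$.

**Lemma 7 (Separation lemma).** For $\ell_1\le\ell\le L$, we have $\Pr[|\rho_\ell|>\frac12]\le\beta(\theta)$.

**Proof.** Let $\vartheta_j=\arccos|\rho_j|$ and $q_j=(1-|\rho_j|)/2=\sin^2(\vartheta_j/2)$. Given layer $j$, we have $q_{j+1}=\min\{B,m-B\}/m$, where $B\sim\mathrm{Bin}(m,p)$ and $p=\vartheta_j/\pi\le\frac12$.

Call step $j$ successful if $|B-mp|\le mp/10$. By the Chernoff bound it fails with probability at most $2e^{-mp/300}$. Since $\vartheta_j\ge2\sqrt{q_j}$, a successful step gives
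$$
q_{j+1}\ge0.9p\ge0.57\sqrt{q_j}\ge\min\{1.14\,q_j,\tfrac14\}.
$$

If all steps before $j$ succeed, then $q_j\ge\min\{1.14^jq_0,\frac14\}$. As $2\sqrt{q_0}\ge0.95\theta$, this gives $p\ge\min\{0.95\cdot1.06^j\theta/\pi,\frac13\}$. Put $y=\theta m/1000$. The probability that one of the first $L$ steps fails is at most
$$
\sum_{j\ge0}2e^{-(1+0.06j)y}+2Le^{-m/900}.
$$
This is at most $\beta(\theta)$ when $y\ge1$. When $y<1$ the lemma is trivial.

Suppose all steps succeed. Then $q_1$ is a positive multiple of $1/m$. Since $1.14^8>e$, we get $q_\ell\ge\frac14$ for $\ell\ge\ell_1$. ∎

**Lemma 8 (Two-point decay).** Let $F$ be a network of the form (1) with $L'$ hidden layers, where $2\ell_1\le L'\le L$. Then
$$
|\mathbb E[F(x)F(x')]|\le(3/4)^{L'/2}+8\beta(\theta).
$$

**Proof.** By oddness we may assume $\rho_0\ge0$. The Markov chain $(\rho_\ell)$ can be realized as
$$
\rho_{\ell+1}=\frac1m\sum_{r=1}^m\operatorname{sgn}\big(\hat\sigma(\rho_\ell)-\xi_{\ell,r}\big),
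$$
with independent $\xi_{\ell,r}$ uniform on $[-1,1]$. Run a second chain from $\rho_0'=-\rho_0$ with the same $\xi$. Then $\rho_\ell\ge\rho_\ell'$, and $\rho'_\ell$ has the law of $-\rho_\ell$. Hence $b_\ell:=\mathbb E\rho_\ell=\frac12\mathbb E[\rho_\ell-\rho'_\ell]$ lies in $[0,1]$.

For $\ell_1\le\ell\le L'$, Lemma 7 places both chains in $[-\frac12,\frac12]$ except with probability $2\beta(\theta)$. Therefore
$$
b_{\ell+1}=\tfrac12\mathbb E[\hat\sigma(\rho_\ell)-\hat\sigma(\rho'_\ell)]\le\tfrac34b_\ell+2\beta(\theta).
$$
Iterate this, and note that $\mathbb E[F(x)F(x')]=\mathbb E\hat\sigma(\rho_{L'})=b_{L'+1}$. ∎

### A.2 Linearly many inputs

**Lemma 9 (One-layer conditioning).** There is a universal $c_1>0$ with the following property. Let $G$ be the Gram matrix of $j\le2c_1m$ unit vectors, with $\|G-I\|\le\frac12$. Let $G'$ be their Gram matrix after one random layer. Then, with probability at least $1-2e^{-2c_1m}$,
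$$
\|G'-I\|\le\tfrac23\|G-I\|+\tfrac1{100}.
$$

**Proof.** The matrix $G'$ is the average of $m$ independent copies of $yy^\top$, where $y=\operatorname{sgn}(g)$ and $g\sim\mathcal N(0,G)$. Thus $\mathbb EG'-I$ is obtained by applying $\hat\sigma$ to each entry of $G-I$. The spectral norm is submultiplicative under entrywise products, and $\hat\sigma$ has non-negative coefficients. So
$$
\|\mathbb EG'-I\|\le\hat\sigma(\|G-I\|)\le\tfrac23\|G-I\|.
$$

We show that $y$ is subgaussian by splitting off independent noise (see also Zou and Vershynin, 2026). Write $\sqrt2\,g=g'+(2G-I)^{1/2}g''$, with $g',g''$ independent standard Gaussian vectors, and fix a unit vector $a$. Given $g''$, the coordinates of $y$ are independent. The conditional mean $\mathbb E[a\cdot y\mid g'']$ is centered, and is Lipschitz in $g''$ with constant $\sqrt{2/\pi}\cdot\sqrt2$. Hoeffding's lemma and Gaussian concentration give
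$$
\mathbb Ee^{t\,a\cdot y}\le e^{t^2/2}\,e^{2t^2/\pi}\qquad\text{for all real }t.
$$

Bernstein's inequality now gives $|a^\top(G'-\mathbb EG')a|\le\frac1{200}$, except with probability $2e^{-cm}$. A union bound over a $\frac14$-net of size $9^j$ gives $\|G'-\mathbb EG'\|\le\frac1{100}$, except with probability $2\cdot9^je^{-cm}$. Take $c_1$ small enough. ∎

**Proof of Theorem 2.** Let $\mathcal S$ be the event that all pairs of representations at layer $\ell_1$ have inner product at most $\frac12$ in absolute value. Lemma 7 gives $\Pr[\mathcal S^c]\le n^2\beta(\theta)$.

Fix $T$. Let $r_\ell(j)$ be the maximum of $\|G_\ell(S)-I\|$ over $S\subseteq T$ with $|S|\le j+1$. We use a standard property of restricted isometry constants:
$$
r_\ell(2j)\le2r_\ell(j). \tag{3}
$$
To verify it, let $j+1<t=|S|\le2j+1$, let $E=G_\ell(S)-I$, and let $a$ be a unit vector. Let $a'$ be the restriction of $a$ to a uniformly random set of $j+1$ coordinates. Since $E$ has zero diagonal,
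$$
\frac{(j+1)j}{t(t-1)}|a^\top Ea|=\big|\mathbb E[a'^\top Ea']\big|\le r_\ell(j)\,\frac{j+1}t ,
$$
and (3) follows from $t-1\le2j$.

Except with probability $L\cdot2^{|T|}\cdot2e^{-2c_1m}\le2Le^{-c_1m}$, the conclusion of Lemma 9 holds for every $S\subseteq T$ at every layer where its hypothesis holds. On this event, a bound $r_\ell(j)\le\frac12$ persists at later layers, and improves to $\frac14$ after two layers.

On $\mathcal S$ we have $r_{\ell_1}(1)\le\frac12$. By (3) and induction on $i$, we get $r_\ell(2^i)\le\frac12$ for all $\ell\ge\ell_1+2i$. Take $i=\lceil\log_2m\rceil$. ∎

## B Analysis of a Single Neuron: Proof of Theorem 3

The hyperplanes $z_1^\perp,\dots,z_n^\perp$ cut $\mathbb R^m$ into cells. Let $\phi(w)=\operatorname{sgn}(w\cdot z_0)$, and let $\psi(w)$ be its conditional expectation given the cell of $w$. We must bound $\mathbb E(\phi-\psi)^2$ from below.

The argument is of Cramér–Rao type. It uses a vector field that crosses $z_0^\perp$ and is almost tangent to all the other hyperplanes. The field is built from a truncated form of the logarithmic barrier Hessian used in interior point methods (see Kannan and Narayanan, 2012).

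**Step 1: the nearby hyperplanes.** Let $A=A(w)=\{i\in[n]:|w\cdot z_i|<\eta\}$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on $w\cdot z_0=t$.

Suppose that $|T|\le s$ and $T$ is not bad. Under $\Pr_t$, the covariance of $(w\cdot z_i)_{i\in T}$ is a Schur complement of a matrix that dominates $\frac12I$, so it also dominates $\frac12I$. The density of this vector is then at most $1$, and
$$
\Pr\nolimits_t[T\subseteq A]\le(2\eta)^{|T|}.
$$

By (2), no singleton is bad. Hence $\mathbb E_t|A|\le2n\eta\le s/4$.

If $A$ contains a bad set, it contains a minimal one. Deleting an element of a minimal bad set leaves a set that is not bad. So $A$ contains a bad set with probability at most $Z\le1/(4n)$. Together with Markov's inequality, this gives
$$
\Pr\nolimits_t\big[\,|A|\le s\text{ and }A\text{ is not bad}\,\big]\ge\tfrac12. \tag{4}
$$

Let $\Lambda=\|\sum_{i\in A}z_iz_i^\top\|$. Always $\Lambda\le n$. If $A$ contains no bad set, splitting it into groups of size at most $s$ gives $\Lambda\le\frac32(1+|A|/s)$. Therefore
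$$
\mathbb E_t\Lambda\le\tfrac32\cdot\tfrac54+\tfrac14\le3. \tag{5}
$$

**Step 2: the vector field.** Fix $R>6n$, and define
$$
\omega(u)=\min\{R,(\eta/|u|-1)_+\}^2,\qquad\zeta(t)=(1-|t|/\eta)_+,
$$
with $\omega(0)=R^2$. Put $\omega_i=\omega(w\cdot z_i)$, which is positive exactly when $i\in A$. Let
$$
M(w)=I+\sum_{i=1}^n\omega_iz_iz_i^\top,\qquad V(w)=M^{-1}z_0,\qquad U(w)=\zeta(w\cdot z_0)\,V(w).
$$
The field $U$ is bounded and Lipschitz. Since $M\succeq I$,
$$
\|V\|^2+\sum_{i=1}^n\omega_i(V\cdot z_i)^2=V^\top MV=V\cdot z_0\le1. \tag{6}
$$

Define $\delta U=w\cdot U-\operatorname{div}U$. If $\gamma$ is the Gaussian density, then $\gamma\,\delta U=-\operatorname{div}(\gamma U)$.

**Step 3: correlation with $\phi-\psi$.** By (6), $|U\cdot z_i|\le1/R$ on $z_i^\perp$ for each $i\in[n]$. Each hyperplane has Gaussian surface measure $1/\sqrt{2\pi}$, and almost every point of it borders two cells. The function $\psi$ is constant on cells, with $|\psi|\le1$. The divergence theorem, applied in each cell, gives
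$$
|\mathbb E[\psi\,\delta U]|\le n/R .
$$
Applied in the two halfspaces bounded by $z_0^\perp$, it gives
$$
\mathbb E[\phi\,\delta U]=\sqrt{2/\pi}\;\mathbb E_0[V\cdot z_0].
$$

The matrix $M$ is the identity on the orthogonal complement of $\operatorname{span}\{z_i:i\in A\}$. So $V\cdot z_0=z_0^\top M^{-1}z_0$ is at least the squared distance from $z_0$ to that span. On the event in (4), this squared distance is at least $\frac12$. Hence $\mathbb E_0[V\cdot z_0]\ge\frac14$, and
$$
\mathbb E[(\phi-\psi)\,\delta U]\ge\tfrac16-\tfrac nR. \tag{7}
$$

**Step 4: the second moment.** We use the following identity, valid for bounded Lipschitz fields with Jacobian $\nabla U$ (Nualart, 2006, Section 1.3):
$$
\mathbb E(\delta U)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((\nabla U)^2\big). \tag{8}
$$

Write $\omega_i'=\omega'(w\cdot z_i)$. Almost everywhere,
$$
\nabla U=M^{-1}Q,\qquad Q=\zeta'\,z_0z_0^\top-\zeta\sum_{i\in A}\omega_i'\,(V\cdot z_i)\,z_iz_i^\top .
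$$
For $i\in A$, put $y_i=\sqrt{\omega_i}\,M^{-1/2}z_i$ and $b_i=\omega_i'(V\cdot z_i)/\omega_i$. Since $Q$ is symmetric,
$$
\operatorname{tr}\big((\nabla U)^2\big)=\|M^{-1/2}QM^{-1/2}\|_F^2\le\frac2{\eta^2}+2\Big\|\sum_{i\in A}b_iy_iy_i^\top\Big\|_F^2 .
$$

We have $\sum_iy_iy_i^\top\preceq I$ and $\|y_i\|^2\le\min\{1,\omega_i\}$. Using $b_ib_j\le(b_i^2+b_j^2)/2$,
$$
\Big\|\sum_ib_iy_iy_i^\top\Big\|_F^2=\sum_{i,j}b_ib_j(y_i\cdot y_j)^2\le\sum_ib_i^2\sum_j(y_i\cdot y_j)^2\le\sum_ib_i^2\min\{1,\omega_i\}.
$$

Differentiating $\omega$ gives $|\omega'|\le2\sqrt\omega\,(1+\sqrt\omega)^2/\eta$. Thus $(\omega')^2\le64\,\omega\max\{1,\omega\}^2/\eta^2$. Since $\max\{1,\omega\}\min\{1,\omega\}=\omega$, the last sum is at most
$$
\frac{64}{\eta^2}\sum_{i\in A}(1+\omega_i)(V\cdot z_i)^2\le\frac{64}{\eta^2}(\Lambda+1),
$$
where we used (6).

The field $U$ vanishes outside the slab $|w\cdot z_0|<\eta$, which has probability at most $\eta$. So (5) and (8) give
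$$
\mathbb E(\delta U)^2\le\eta\Big(1+\frac2{\eta^2}+\frac{512}{\eta^2}\Big)\le\frac{515}\eta. \tag{9}
$$

Apply Cauchy–Schwarz to (7), use (9), and let $R\to\infty$. We obtain $\mathbb E(\phi-\psi)^2\ge\eta/(36\cdot515)\ge\eta/20000$. ∎

## C Proof of Theorem 1

Set
$$
s=\lfloor c_1m/2\rfloor,\qquad\eta=\min\{1,s/(8n)\},\qquad\ell_*=\lfloor L/2\rfloor .
$$
By Assumption 2, we have $1\le s\le c_1m-1$, $\ \ell_*-\ell_2\ge L/4$ and $L-\ell_*\ge2\ell_1$.

We will twice use the inequality
$$
e^{-b\sqrt{mD}}\le e^{-D}+e^{-b^2m}\qquad(b>0,\ D\ge0). \tag{10}
$$
It follows by considering the cases $D\le b^2m$ and $D>b^2m$.

**Step 1: regular layers.** Let $Z_\ell$ be the sum in (2) for the vectors $z_i=h_\ell(x_i)$. Call layer $\ell$ *regular* if $Z_\ell\le1/(4n)$. For $\ell_2\le\ell\le L$, Theorem 2 gives
$$
\mathbb E[Z_\ell\mathbf 1_{\mathcal S}]\le2Le^{-c_1m}\,\frac{(1+2\eta)^n}{2\eta}\le8nLe^{-c_1m/2},
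$$
because $2n\eta\le s/4$ and $1/\eta\le8n$. By Markov's inequality,
$$
\Pr[\text{layer }\ell\text{ is not regular}]\le\tau:=n^2\beta(\theta)+32n^2Le^{-c_1m/2}. \tag{11}
$$

**Step 2: two copies of the lower half.** Write $f=F\circ h_{\ell_*}$, where $F$ consists of the remaining layers and the output neuron. Let $\mathcal G$ be generated by the weights of $F$ and by the vectors $h_\ell(x_i)$ for $i\in[n]$ and $\ell\le\ell_*$. The transcripts of the examples are $\mathcal G$-measurable. By Jensen's inequality, the left side of Theorem 1 is at most $\big(\mathbb E\,\mathbb E[f(x_0)\mid\mathcal G]^2\big)^{1/2}$.

Prescribing the vectors $h_\ell(x_i)$ imposes one separate constraint on each row of each $W_\ell$. The row must lie in a specified cell of the hyperplanes $h_{\ell-1}(x_i)^\perp$, $i\in[n]$. Given $\mathcal G$, the rows of $W_1,\dots,W_{\ell_*}$ are therefore independent Gaussians, each conditioned on its cell.

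Obtain $W'_1,\dots,W'_{\ell_*}$ by resampling each row within its cell, using fresh randomness. Let $a_\ell$ and $a'_\ell$ be the representations of $x_0$ under $W$ and $W'$. The two copies are independent and identically distributed given $\mathcal G$, so
$$
\mathbb E\,\mathbb E[f(x_0)\mid\mathcal G]^2=\mathbb E\big[F(a_{\ell_*})F(a'_{\ell_*})\big]. \tag{12}
$$

Let $\mathcal F_\ell$ be generated by the first $\ell$ layers of both copies. The cells used in those layers depend only on $W_1,\dots,W_\ell$. Hence $F$ is independent of $\mathcal F_{\ell_*}$. Moreover, for $\ell<\ell_*$, the $m$ pairs of rows $(w,w')$ in layer $\ell+1$ are i.i.d. given $\mathcal F_\ell$. In each pair, $w$ is standard Gaussian and $w'$ is resampled in the cell of $w$.

**Step 3: the copies separate.** Let
$$
D_\ell=\tfrac m2\big(1-|a_\ell\cdot a_\ell'|\big)
$$
be the Hamming distance between the two representations, up to a global sign. Then $\angle(a_\ell,a'_\ell)\ge2\sqrt{D_\ell/m}$.

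Fix $\ell_2\le\ell<\ell_*$ and condition on $\mathcal F_\ell$. We have $D_{\ell+1}=\min\{B,m-B\}$ with $B\sim\mathrm{Bin}(m,p)$, where
$$
p=\Pr[\operatorname{sgn}(w\cdot a_\ell)\ne\operatorname{sgn}(w'\cdot a'_\ell)].
$$

Work in $L^2$ of the Gaussian measure. Let $\phi(w)=\operatorname{sgn}(w\cdot a_\ell)$ and $\phi'(w)=\operatorname{sgn}(w\cdot a'_\ell)$, which are unit vectors in this space. Let $\Pi$ be conditional expectation given the cell. Then
$$
1-2p=\langle\Pi\phi,\Pi\phi'\rangle=\langle\Pi\phi,\phi'\rangle .
$$

We bound $\bar p=\min\{p,1-p\}$ in two ways. First, $2\Pi-I$ is an isometry, so
$$
|1-2p|\le\frac{1+|\langle\phi,\phi'\rangle|}2=1-\frac{\angle(a_\ell,a_\ell')}\pi .
$$
This gives $\bar p\ge\frac1\pi\sqrt{D_\ell/m}$. Second, if layer $\ell$ is regular, Theorem 3 gives
$$
|1-2p|\le\|\Pi\phi\|\le\sqrt{1-\eta/20000},
$$
and so $\bar p\ge\eta/80000$.

On a regular layer, averaging the two bounds yields
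$$
0.6\,m\bar p\ge\frac{0.3}\pi\sqrt{mD_\ell}+\kappa,\qquad\kappa:=\frac{0.3\,m\eta}{80000}.
$$

Now $e^{-D_{\ell+1}}\le e^{-B}+e^{-(m-B)}$. Also $\mathbb Ee^{-B}\le e^{-0.6mp}$, and likewise for $m-B$. By (10) with $b=0.3/\pi$, on a regular layer,
$$
\mathbb E[e^{-D_{\ell+1}}\mid\mathcal F_\ell]\le e^{-0.6m\bar p}+e^{-0.3m}\le e^{-\kappa}e^{-D_\ell}+2e^{-m/110}.
$$
On any other layer the left side is at most $1$. Taking expectations, using (11) and iterating, we obtain
$$
\mathbb Ee^{-D_{\ell_*}}\le e^{-\kappa L/4}+L\big(2e^{-m/110}+\tau\big). \tag{13}
$$

**Step 4: the upper half.** Condition on $\mathcal F_{\ell_*}$ and apply Lemma 8 to $F$, with separation $\sqrt{D_{\ell_*}/m}$. By (10) with $b=1/1000$,
$$
\big|\mathbb E[F(a_{\ell_*})F(a'_{\ell_*})\mid\mathcal F_{\ell_*}]\big|\le(3/4)^{L/4}+280\big(e^{-D_{\ell_*}}+e^{-m/10^6}\big)+16Le^{-m/1000}.
$$
This bound holds trivially when $D_{\ell_*}=0$.

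Take expectations and insert (13). We have $\kappa L\ge c\min\{mL,P/n\}$. Apart from $(3/4)^{L/4}$ and $280e^{-\kappa L/4}$, all terms are at most $Cn^2L^2e^{-c\theta m}$. Assumption 2 absorbs the factor $n^2L^2$ into the exponential. So the quantity in (12) is at most
$$
C\big(e^{-cP/n}+e^{-cL}+e^{-c\theta m}\big).
$$
Taking square roots proves the theorem. ∎

## D Proofs of the Applications

**Proof of Theorem 4.** The examples and the test input satisfy Assumption 1 except with probability $\binom{n+1}2\Delta\le n^2\Delta$. They are independent of the weights. Condition on them and apply Theorem 1 to get the lower bound.

For the upper bounds we use the theorem of Haussler, Littlestone and Warmuth (1994). Every class of VC dimension $K$ has a prediction rule with error at most $K/(n+1)$, for every target in the class and every input distribution.

With transcripts, apply this rule to each neuron. A neuron is a homogeneous halfspace, with VC dimension equal to its fan-in. Compose the resulting predictors. The output is correct if each predictor is correct on the true input to its neuron. By a union bound, the error is at most the number of weights divided by $n+1$.

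With labels alone, apply the rule to the whole architecture. Its VC dimension is $O(P\log(mL))$ by Baum and Haussler (1989). ∎

The remaining two theorems follow from one coupling.

**Lemma 10 (Coupling lemma).** Under Assumptions 1 and 2, the labels $y_j=f(x_j)$, $j\in[n]$, can be coupled with independent uniform signs $r_1,\dots,r_n$ so that $\Pr[y_j\ne r_j]\le\varepsilon(n)/2$ for every $j$.

**Proof.** Let $b_j=\mathbb E[y_j\mid y_1,\dots,y_{j-1}]$. We have $b_1=0$. For $j\ge2$, Theorem 1 and Jensen's inequality give $\mathbb E|b_j|\le\varepsilon(j-1)\le\varepsilon(n)$.

Take independent $\xi_j$ uniform on $[-1,1]$. Generate the labels in order by $y_j=\operatorname{sgn}(b_j-\xi_j)$, and set $r_j=\operatorname{sgn}(-\xi_j)$. Both sequences have the required laws, and $\Pr[y_j\ne r_j]=\mathbb E|b_j|/2$. ∎

**Proof of Theorem 5.** Draw $x_1,\dots,x_n$ independently from $\mu$. By Jensen's inequality, the left side is at most
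$$
\mathbb E\sup_{\hat f\in\mathcal H}\Big|\frac1n\sum_{j=1}^nf(x_j)\hat f(x_j)\Big|.
$$
Samples that violate Assumption 1 contribute at most $n^2\Delta$. For the other samples, Lemma 10 replaces the labels by uniform signs, at a cost of at most $\varepsilon(n)$. What remains is the Rademacher complexity of $\mathcal H$, which is at most $C\sqrt{K/n}$ (Vershynin, 2018, Section 8.3). ∎

**Proof of Theorem 6.** The hypotheses imply Assumption 2 with $n=k$. By Lemma 10 and a union bound, the total variation distance is at most $k\,\varepsilon(k)/2$. When their constant is large enough, the three hypotheses make each of the three terms of $\varepsilon(k)$ at most $\alpha/(2k)$. ∎
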